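# Does Memory Cure Slow Learning in Hierarchies? Word-of-Mouth Estimation of a Scalar State with Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear least-squares agents on a directed tree estimate a constant scalar. The leaves measure it, every agent reports its estimate to its parent over a noisy link, and the root broadcasts its own. Such networks learn slowly if private observations are discarded after each round. We let the agents keep them over common epochs of arbitrary lengths. A single infinite epoch is perfect recall, which in the Gaussian case gives fully Bayesian agents. For every tree and every sequence of epochs, we show that one scalar equation in the effective resistance of the tree determines the long-run mean-square error. It does so up to factors that depend only on the height and on the range of the noise variances. Perfect recall restores the rate $1/t$, but the exponent $\beta=1/(2^{\delta+1}-1)$ of slow learning passes from time to size: $N$ parallel chains with $\delta$ relays reach a precision of order $N^\beta t$, against $Nt$ without the broadcast. For these chains, with unit noise variances and perfect recall, we also find a sharp threshold. If $\delta\le5$, the long-run precision is $(1+o(1))N^\beta t$ as $N\to\infty$. If $\delta\ge6$ and $N$ is large, the precision divided by $t$ oscillates forever.

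## 1. Introduction

The members of an organization hear the official assessment, but they also remember what they have seen. A rational member combines the two, knowing that the assessment partly reflects its own earlier reports. We ask how fast a hierarchy of such members learns, and how much it gains from being large.

For agents without memory, the rate is known. Vives (1993) found that a public statistic of actions gains precision as $t^{1/3}$. Krishnamurthy and Rojas (2024) obtained $t^\beta$, with $\beta=1/(2^{\delta+1}-1)$, on a chain with $\delta$ relays. Da Col and Rojas (2026) extended this to trees and vector states by reducing the network to one estimator, whose noise variance is an effective resistance. They caution that their results do not show discarding local histories to be optimal. Their reduction depends on it, because it keeps the relayed noise white. Da Col, Rojas and Krishnamurthy (2025) allow private priors on a chain, but in that variant there is no broadcast, and each agent removes its prior from its message.

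When memory and the broadcast are both present, each agent must infer what the others have inferred from its past reports. This is the problem of forecasting the forecasts of others (Townsend, 1983). Amador and Weill (2012) show that public information crowds out accumulated private information, in a continuum where no individual affects the public signal. For finitely many long-lived agents with discrete actions, Harel et al. (2021) and Huang, Strack and Tamuz (2024) bound the speed of learning independently of the group size. These works do not cover a hierarchy of noisy relays.

We treat this problem on arbitrary trees, for a scalar state that the leaves measure in additive noise and for agents that report their estimates unscaled.

First, we show that the higher-order inferences act on each link only by coloring its noise, through a causal operator whose gain we bound independently of the size of the tree.

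Second, we determine the order of the error for every tree and every common schedule of forgetting, uniformly in the number of agents, at fixed height and noise range (Theorem 5). On a fixed tree, the precision has the order of the $\ell^{1/\beta}$ norm of the epoch lengths. Under perfect recall, the error is eventually of order $q_\star/t$, where $q_\star$ is the fixed point of the effective resistance.

Third, for many identical chains with unit noise variances and perfect recall, we find the leading constant when there are at most five relays. With six or more, we prove that no such constant exists (Theorem 7).

Sections 2 and 3 introduce the tools and the model. Section 4 analyzes a single link, Section 5 states the main results, and Section 6 compares network designs. Section 7 concludes, and the Appendix contains the proofs.

## 2. Preliminaries

*Basic notation:* Random variables have zero mean and finite variance. We write $\langle a,b\rangle=\mathbb E[ab]$ and $\|a\|^2=\langle a,a\rangle$, and $\widehat{\mathbb E}[\,\cdot\mid\mathcal A]$ is the orthogonal projection onto a subspace $\mathcal A$. Deterministic vectors carry the Euclidean norm $|\cdot|$, and matrices the operator norm.

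*Information of a subspace:* Let $x$ have variance $P_0>0$. Consider variables $w=\mu(w)x+\nu(w)$, with $\mu(w)\in\mathbb R$ and noise part $\nu(w)\perp x$. Let $\mathcal A$ be a finite-dimensional space on which $\nu$ is injective. Its *score* is the unique $S\in\mathcal A$ such that $\langle\nu(S),\nu(w)\rangle=\mu(w)$ for all $w\in\mathcal A$. Its *information* is
$$J=\mu(S)=\|\nu(S)\|^2=\max_{0\ne w\in\mathcal A}\frac{\mu(w)^2}{\|\nu(w)\|^2}.$$
Checking orthogonality to $\mathcal A$ gives
$$\widehat{\mathbb E}[x\mid\mathcal A]=PS,\qquad P:=\|x-\widehat{\mathbb E}[x\mid\mathcal A]\|^2=(1/P_0+J)^{-1}.\tag{1}$$
Scores and informations add over subspaces whose noise parts are orthogonal.

*Hardy's inequality:* A symmetric matrix with $0\le M_{ss'}\le u/\max\{s,s'\}$ has norm at most $4u$. This follows from Schur's test, since $\sum_{s'\ge1}s'^{-1/2}/\max\{s,s'\}\le4s^{-1/2}$.

## 3. Problem Formulation

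### 3.1 Network Structure

The agents form a finite tree $(\mathcal V,\mathcal E)$ with root $r$, and $(j,i)\in\mathcal E$ means that $j$ reports to $i$. Let $\delta\ge1$ and $h$ be the least and the greatest number of edges, or *relays*, between a leaf and the root. A fictitious agent $0$ holds the state, $\hat x^0_t=x$, and is the only child of every leaf. Let $\mathcal C_i$ be the set of children of $i$. In round $t\ge1$, agent $i$ observes
$$y^{ij}_t=\hat x^j_t+e^{ij}_t,\qquad j\in\mathcal C_i.\tag{2}$$

**Assumption (Noise).** The state and all noise terms are pairwise orthogonal, and $e^{ij}_t$ has variance $\varepsilon^{ij}\in[1,\bar\varepsilon]$. △

This assumption is in force throughout, and its lower limit $1$ is a choice of units. Unless stated otherwise, $c$, $C$ and the constants implicit in $\lesssim$ and $\asymp$ are positive and depend only on $h$ and $\bar\varepsilon$. All spaces whose information we use lie in the span of the leaves' measurements and the relay noises, on which $\nu$ is injective.

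### 3.2 Word-of-Mouth Estimation with Memory

A deterministic schedule divides time into consecutive *epochs*. Agents always remember the broadcasts, and they remember their own observations until the current epoch ends. In each round they update from the leaves to the root:
$$\begin{aligned}\mathcal F^i_t&=\mathcal F_{t-1}+\operatorname{span}\{y^{ij}_s: j\in\mathcal C_i,\ s\le t\text{ in the epoch of }t\},\\ \hat x^i_t&=\widehat{\mathbb E}[x\mid\mathcal F^i_t],\qquad P^i_t=\|x-\hat x^i_t\|^2.\end{aligned}\tag{3}$$
The root then broadcasts $\hat x_t:=\hat x^r_t$, whose error variance is $P_t:=P^r_t$. The public history is $\mathcal F_t:=\operatorname{span}\{\hat x_s:s\le t\}$, with $\hat x_0=0$.

*Perfect recall* is the schedule with a single infinite epoch. For jointly Gaussian variables, every report is then the posterior mean given everything its sender has ever observed.

Epochs of length one give the protocol of Da Col and Rojas (2026) with a scalar state, unit regressor and normalization $\eta=1$. They show that $1/P_t=1/P_{t-1}+1/\varphi(P_{t-1})$ in that case. Here $\varphi:=\varphi^r$ is the *effective resistance*, defined for $q>0$ by
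$$\varphi^{i0}=\varepsilon^{i0},\qquad\varphi^{ij}(q)=\varphi^j(q)+\varepsilon^{ij}\Big(1+\frac{\varphi^j(q)}q\Big)^2,\qquad\frac1{\varphi^i}=\sum_{j\in\mathcal C_i}\frac1{\varphi^{ij}}.\tag{4}$$
The function $\varphi$ is positive, continuous and decreasing, so it has a unique fixed point $q_\star=\varphi(q_\star)$.

### 3.3 Problem Statement

With longer epochs, $P_t$ no longer obeys this recursion. We seek its order as a joint function of the time, the schedule and the tree. To measure the effect of size, the constants in our bounds must not depend on the number of agents.

## 4. Structural Results

Each epoch is a perfect-recall problem whose prior is the last broadcast. This section therefore assumes perfect recall.

### 4.1 Information Formulation

An agent with memory can average the reports of one child. This alone gives the rate $1/t$.

**Lemma 1.** *With or without the broadcast, $P^i_t\le U/t$ for all $i$ and $t\ge1$, where $U:=(h+1)^2\bar\varepsilon$.* △

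*Proof.* See Appendix. □

Removing the public part of each report separates the branches of the tree.

**Proposition 2.** *There are variables $\tilde y^{ij}_t\in y^{ij}_t+\mathcal F_{t-1}$ that involve only $x$ and the noises on and below the edge $(j,i)$. Let $J^{ij}_t$ be the information of $\mathcal Y^{ij}_t:=\operatorname{span}\{\tilde y^{ij}_s:s\le t\}$, and $J^i_t$ that of $\mathcal Y^i_t:=\sum_{j\in\mathcal C_i}\mathcal Y^{ij}_t$. Then*
$$J^{i0}_t=\frac t{\varepsilon^{i0}},\qquad J^i_t=\sum_{j\in\mathcal C_i}J^{ij}_t,\qquad\frac1{P_t}=\frac1{P_0}+J^r_t.\tag{5}$$
△

*Proof.* See Appendix. □

### 4.2 Single-Link Formulation

It remains to find how much of $J^j_t$ crosses the link out of $j$. Let $\gamma^j_t:=P^j_tJ^j_t$ be the share of agent $j$'s precision that comes from its own subtree.

**Proposition 3.** *For every $(j,i)\in\mathcal E$ and $t\ge1$,*
$$\max\Big\{J^j_t,\frac1{P_{t-1}}\Big\}\le\frac1{P^j_t}\le J^j_t+\frac{17U}{P_{t-1}}.\tag{6}$$
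*If $sP^j_s\le u$ for $2\le s\le t$, then*
$$\frac{E_t}{(1+2\sqrt u)^2}\le J^{ij}_t\le\frac{E_t}{(1-2\sqrt u)^2},\qquad E_t:=J^{ij}_1+\sum_{s=2}^t\frac{(\gamma^j_s)^2}{\varepsilon^{ij}},\tag{7}$$
*where the upper bound requires $u<1/4$. Moreover, $(\gamma^j_1)^2/(2U)\le J^{ij}_1\le(\gamma^j_1)^2$.* △

*Proof.* See Appendix. □

The proof rests on an exact identity. With the rounds stacked into vectors,
$$(\mathbf I+\mathbf{HB})\,\tilde{\mathbf y}^{ij}=\boldsymbol\gamma^jx+\boldsymbol\eta+(\mathbf I+\mathbf{HB})\,\mathbf e^{ij}.\tag{8}$$
Here $\boldsymbol\eta$ is noise from the subtree of $j$. The matrix $\mathbf B$ describes the echo of $j$'s reports in the broadcast, and $\mathbf H$ describes $j$'s response to the broadcast. Both depend on the inferences of the whole network, and we never compute them. It is enough that $\mathbf B$ is a contraction and that Hardy's inequality bounds $\mathbf H$.

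**Remark (Small gain).** Isolating one subtree is in the spirit of the cavity method, which Kanoria and Tamuz (2011) applied to Bayesian learning on trees. Here the broadcast closes a loop around the subtree, and (7) is a small-gain estimate for that loop, in the sense of Zames (1966). △

## 5. Convergence Analysis

Propagating (6) and (7) from the leaves to the root brings back the resistance (4), with its argument multiplied by the length of the memory.

**Lemma 4.** *Under perfect recall, the following hold for every $P_0>0$ and $t\ge1$.*

*(a) $J^r_t\gtrsim t/\varphi(tP_t)$, and $tP_t\le C_1q_\star$ for some $C_1=C_1(h,\bar\varepsilon)\ge1$.*

*(b) $J^r_t\le Ct/\varphi(\min\{tP_0,q_\star\})+K$, where $K$ depends only on the tree and its noise variances. If $P_0\le C_1q_\star$, one may take $K=0$.* △

*Proof.* See Appendix. □

For a general schedule, let $m_1,\dots,m_L$ be the lengths of the epochs up to time $t$. The last one is truncated at $t$, so that $\sum_\ell m_\ell=t$.

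**Theorem 5.** *For any tree and any schedule, let $Q_t$ be the unique positive solution of*
$$\frac1{Q_t}=\sum_{\ell=1}^L\frac{m_\ell}{\varphi(m_\ell Q_t)}.\tag{9}$$
*Then $Q_t\to0$, and for every $t\ge1$,*
$$\frac c{Q_t}\le\frac1{P_t}\le\frac C{Q_t}+K.\tag{10}$$
*The constants $c,C$ depend only on $h$ and $\bar\varepsilon$, while $K$ depends only on the tree, its noise variances and $P_0$. In particular, under perfect recall, $P_t\asymp q_\star/t$ for all sufficiently large $t$.* △

*Proof.* See Appendix. □

Set $p:=2^{\delta+1}-1$, $\beta:=1/p$ and $\|m\|_p:=(\sum_\ell m_\ell^p)^{1/p}$. By *$N$ parallel chains* we mean $N$ disjoint paths of $\delta$ agents each, all reporting to a common root, with unit noise variances.

**Corollary 6.** *For every schedule and all sufficiently large $t$:*

*(i) On any fixed tree, $1/P_t\asymp\|m\|_p$, with constants that may depend on the tree.*

*(ii) On $N$ parallel chains, $1/P_t\asymp N^\beta\|m\|_p$.*

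*(iii) On the complete $b$-ary tree of height $\delta$, $1/P_t\asymp b^{(1-\beta)/2}\|m\|_p$.*

*(iv) On every tree with $N$ leaves, $1/P_t\lesssim N^{1/(\delta+2)}t$. If $N=b^{\delta+2}$ for an integer $b$, some tree with $h=\delta$ attains this order under perfect recall.* △

*Proof.* See Appendix. □

Epochs of length one give $\|m\|_p=t^\beta$, which is the known rate. Perfect recall gives $\|m\|_p=t$. By (ii), independent stretches of private experience add in the $\ell^p$ norm, whether they occur in succession or side by side. Memory therefore removes the exponent $\beta$ from time but leaves it on size.

Whether the bounds (10) can be sharpened to a limit depends on the number of relays.

**Theorem 7.** *Consider $N$ parallel chains under perfect recall, with $\delta$ and $P_0$ fixed.*

*(i) If $\delta\le5$, then*
$$\lim_{N\to\infty}\ \limsup_{t\to\infty}\ \big|N^\beta\,tP_t-1\big|=0.$$

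*(ii) If $\delta\ge6$, there are $\kappa>0$ and $N_0$ such that, for every $N\ge N_0$,*
$$\limsup_{t\to\infty}tP_t\ \ge\ (1+\kappa)\liminf_{t\to\infty}tP_t\ >0.$$
△

*Proof.* See Appendix. □

The proof shows that, after scaling, the informations of the $\delta+1$ levels track the system
$$\dot z_k=(z_{k-1}/z_\delta)^2,\qquad k\in\mathbb Z/(\delta+1)\mathbb Z.\tag{11}$$
The index is cyclic, so that elapsed time $z_0$ and public precision $z_\delta$ are neighbors on a ring. Proportional growth is unstable when $2\cos\frac{2\pi}{\delta+1}>1$, that is, when $\delta\ge6$. Intuitively, a precise broadcast makes the lower levels defer, and the resulting shortage of information reaches the root only after a delay.

**Remark (Hypercycles).** The hypercycle of chemical kinetics passes from stability to oscillation in a similar way as its ring grows. Our Lyapunov function is adapted from that setting (Hofbauer and Sigmund, 1998). The use of cyclic sign changes follows Mallet-Paret and Smith (1990). △

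## 6. Examples

### 6.1 Results

Table 1 compares networks with $N$ leaves. Its first three rows come from Corollary 6. In the last row, Lemma 1 shows that each chain delivers an information between $t/U-1/P_0$ and $t$, and these informations add.

**Table 1.** Long-run order of $1/(tP_t)$ under perfect recall.

| Network | $\delta=1$ | $\delta=2$ | $\delta=3$ |
|---|---|---|---|
| Parallel chains | $N^{1/3}$ | $N^{1/7}$ | $N^{1/15}$ |
| Complete tree | $N^{1/3}$ | $N^{3/14}$ | $N^{7/45}$ |
| Best tree with $h=\delta$ | $N^{1/3}$ | $N^{1/4}$ | $N^{1/5}$ |
| Parallel chains, no broadcast | $N$ | $N$ | $N$ |

A single chain can be solved exactly.

**Proposition 8.** *On one chain with unit noise variances and perfect recall, $tP_t\to\lambda_\delta^2$, where $\lambda_0=1$ and $\lambda_k=\frac12\big(1+\sqrt{1+4\lambda_{k-1}^2}\big)$.* △

*Proof.* See Appendix. □

As $\delta\to\infty$, we have $\lambda_\delta^2\sim\delta^2/4$. On the other hand, $q_\star\le4\delta+1$, because at $q=q_\star$ each relay in (4) adds at most $4$. The dependence on the height in Theorem 5 therefore cannot be removed.

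### 6.2 Discussion

The results separate the cost of forgetting from the cost of the broadcast. Since $\max_\ell m_\ell^p\le\|m\|_p^p\le t\max_\ell m_\ell^{p-1}$, a fixed network learns at the rate $1/t$ exactly when its longest epoch covers a fraction of the past that stays bounded away from zero.

The cost of the broadcast persists under perfect recall. With $N$ parallel chains of fixed length, publishing its estimate costs the root a factor of order $N^{1-\beta}$ in precision. By Corollary 6(iv), no tree of bounded height brings the precision above order $N^{1/3}t$.

## 7. Conclusions

For a scalar state, the effective resistance of a hierarchy determines the order of its estimation error under every common schedule of forgetting. Under perfect recall, the error decays as $1/t$, with a constant of the order of the fixed point of the resistance. On many parallel chains with six or more relays, the normalized error never settles. Our proofs do not cover vector states, agents with different schedules, or graphs other than trees.

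## Appendix

### Proof of Lemma 1

Let $k\ge1$, and suppose that a child $j$ of $i$ satisfies $P^j_t\le(k-1)^2\bar\varepsilon/t$ for all $t$. Agent $0$ does so with $k=1$. It suffices to show that $P^i_t\le k^2\bar\varepsilon/t$, which we do by induction on $t$.

*Base case.* For $t\le k$, the estimator $y^{ij}_t$ has mean-square error at most $\bar\varepsilon((k-1)^2/t+1)\le k^2\bar\varepsilon/t$.

*Induction step.* For $t>k$, use the estimator $(1-k/t)\hat x^i_{t-1}+(k/t)y^{ij}_t$. The noise $e^{ij}_t$ is orthogonal to $x$, $\hat x^i_{t-1}$ and $\hat x^j_t$, so the triangle inequality gives
$$\frac{P^i_t}{\bar\varepsilon}\le\frac{\big[(1-k/t)k+(k/t)(k-1)\big]^2}{t-1}+\frac{k^2}{t^2}=\frac{k^2}t.\qquad\square$$

### Proof of Proposition 2

We proceed in the order in which the agents act. At a leaf, set $\tilde y^{i0}_t=y^{i0}_t$. Once the variables on the edges into $j$ are defined up to time $t$, we have $\mathcal F^j_t=\mathcal Y^j_t+\mathcal F_{t-1}$. For $j\ne r$, write
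$$\hat x^j_t=f^j_t+b^j_t,\qquad f^j_t\in\mathcal Y^j_t,\quad b^j_t\in\mathcal F_{t-1},$$
and set $\tilde y^{ij}_t:=f^j_t+e^{ij}_t$. This variable involves only $x$ and the noises on and below $(j,i)$. Distinct edges into $i$ thus have orthogonal noise parts, and their informations add.

Induction on $t$ gives $\mathcal F_t\subseteq\mathcal F^r_t=\mathcal Y^r_t$, so (1) yields (5).

Every nonzero element of $\mathcal Y^r_t$ involves the noise on some edge into the root, and no element of $\mathcal Y^j_t$ does. The decomposition of $\hat x^j_t$ is therefore unique. □

### Proof of Proposition 3

Fix $(j,i)$ and drop the superscripts from $f^j$, $e^{ij}$, $\varepsilon^{ij}$ and $\gamma^j$. Bold vectors collect the rounds $1,\dots,t$.

*The echo.* The noises of the subtree of $j$, and the noise $e$, enter the spaces $\mathcal Y$ of the ancestors of $j$ only through the variables $f_s+e_s$. Hence every $w\in\mathcal F_t\subseteq\mathcal Y^r_t$ has the form
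$$w=\sum_{s\le t}\alpha_s(w)(f_s+e_s)+w',$$
where $w'$ involves only $x$ and noises that are neither on nor below $(j,i)$. The number $\alpha_s(w)$ is the coefficient of $e_s$ in $w$, so the map $Rw:=w-\sum_s\alpha_s(w)f_s$ is linear. It is injective on $\mathcal F_t$, because $\mathcal F_t\cap\mathcal Y^j_t=\{0\}$.

Apply the Gram–Schmidt procedure to $\hat x_1,\hat x_2,\dots$ in the inner product $\langle\nu(Rw),\nu(R\tilde w)\rangle$, returning zero at any redundant step. This gives $w_1,w_2,\dots$ such that $\mathcal F_t=\operatorname{span}\{w_1,\dots,w_t\}$ and
$$\mathbf w=\mathbf{Bf}+\boldsymbol\theta x+\boldsymbol\xi.$$
Here $B_{ss'}=\alpha_{s'}(w_s)$ is lower triangular. The nonzero $\xi_s$ are orthonormal and are orthogonal to the noise parts of $\mathcal Y^j_t$, and $\theta_s=0$ whenever $\xi_s=0$.

The component of $\boldsymbol\xi$ along the link noise is $\mathbf{Be}$. Therefore $\varepsilon\mathbf{BB}^\top\preceq\mathbf I$, and in particular $\|\mathbf B\|\le1$.

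*The closed loop.* Let $S_t$ be the score of $\mathcal Y^j_t$, and let $\Theta_t:=\sum_{s\le t}\theta_s^2$. We have $\mathcal F^j_t=\mathcal Y^j_t+\operatorname{span}\{\theta_sx+\xi_s:s<t\}$, and the two terms have orthogonal noise parts. By (1),
$$\frac1{P^j_t}=\frac1{P_0}+J^j_t+\Theta_{t-1},\qquad\hat x^j_t=P^j_t\Big(S_t+\sum_{s<t}\theta_s\big(w_s-(\mathbf{Bf})_s\big)\Big).\tag{12}$$
Set $H_{ss'}:=P^j_s\theta_{s'}$ for $s'<s$, and $H_{ss'}:=0$ otherwise. Set also $\eta_s:=P^j_s\nu(S_s)$. The uniqueness of the decomposition of $\hat x^j_s$ gives
$$\mathbf f=\boldsymbol\gamma x+\boldsymbol\eta-\mathbf{HBf},$$
which is equivalent to (8).

*Proof of (6).* The left inequality follows from (12) and from $\hat x_{t-1}\in\mathcal F^j_t$.

For the right inequality, let $v_s:=(\hat x^j_s-x)+(x-\hat x_t)$ for $s\le t$. By perfect recall, the first terms have covariance matrix $(P^j_{\max\{s,s'\}})$. Its norm is at most $4U$, by Lemma 1 and Hardy's inequality. The covariance matrix of the second terms has norm $tP_t\le U$.

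Since $f_s-v_s\in\mathcal F_t$, the variable $\boldsymbol\theta^\top(\mathbf{Bv}+\boldsymbol\theta x+\boldsymbol\xi)$ belongs to $\mathcal F_t$. The distance from $x$ to $\mathcal F_t$ is $\sqrt{P_t}$, so
$$\Theta_t\sqrt{P_t}\le\|\boldsymbol\theta^\top\boldsymbol\xi\|+\|\boldsymbol\theta^\top\mathbf{Bv}\|\le(1+3\sqrt U)\sqrt{\Theta_t}.$$
Thus $\Theta_t\le16U/P_t$. Together with $\Theta_0=0$, (12) and $P_{t-1}\le P_0$, this proves (6).

*Proof of (7).* The matrix $\mathbf I+\mathbf{HB}$ is triangular with unit diagonal, so the entries of (8) span $\mathcal Y^{ij}_t$. Hence
$$J^{ij}_t=\max_{\mathbf a\ne0}\frac{(\mathbf a^\top\boldsymbol\gamma)^2}{\|\mathbf a^\top(\boldsymbol\eta+\mathbf e+\mathbf{HBe})\|^2}.$$
Let $\boldsymbol\eta'$ be $\boldsymbol\eta$ with its first entry set to zero. Since $\boldsymbol\eta\perp\mathbf e$,
$$\operatorname{Cov}(\boldsymbol\eta'+\mathbf{HBe})\preceq\operatorname{Cov}(\boldsymbol\eta')+\mathbf{HH}^\top.$$
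The first row and column of the matrix on the right vanish. For $2\le s\le s'$, we have $\langle\nu(S_{s'}),\nu(S_s)\rangle=\mu(S_s)=J^j_s$, so its $(s,s')$ entry is
$$P^j_sP^j_{s'}(J^j_s+\Theta_{s-1})\le P^j_{s'}\le u/s'.$$
By Hardy's inequality, $\|\mathbf a^\top(\boldsymbol\eta'+\mathbf{HBe})\|\le2\sqrt u\,|\mathbf a|$.

The remaining noise, $a_1\eta_1+\mathbf a^\top\mathbf e$, has variance $D(\mathbf a):=a_1^2\|\eta_1\|^2+\varepsilon|\mathbf a|^2\ge|\mathbf a|^2$. The denominator above is therefore at most $(1+2\sqrt u)^2D(\mathbf a)$. If $u<1/4$, it is at least $(1-2\sqrt u)^2D(\mathbf a)$.

Finally, $J^{ij}_1=\gamma_1^2/(\varepsilon+\|\eta_1\|^2)$, so $\max_{\mathbf a}(\mathbf a^\top\boldsymbol\gamma)^2/D(\mathbf a)=E_t$. This proves (7). The bounds on $J^{ij}_1$ follow from $\|\eta_1\|^2=\gamma_1P^j_1\le U$ and $1\le\varepsilon\le U$. □

### Proof of Lemma 4

We first record some properties of (4). Let
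$$G(q):=q/\varphi(q),\qquad g^j(q):=\min\{1,q/\varphi^j(q)\},\qquad p_k:=2^{k+1}-1.$$
Induction from the leaves shows that, for $\lambda\ge1$,
$$\lambda G(q)\le G(\lambda q)\le\lambda^{p_h}G(q).\tag{13}$$
Thus $G$ increases continuously from $0$ to $\infty$, and $G(q_\star)=1$. Since $1/g^j\le1+\varphi^j/q\le2/g^j$ and $\varphi^j\le q(1+\varphi^j/q)^2$,
$$\frac{g^j(q)^2}{4(q+\bar\varepsilon)}\le\frac1{\varphi^{ij}(q)}\le g^j(q)^2.\tag{14}$$
Also, $\varphi^i\le\varphi^{ij}$ for every child $j$. Iterating (4) along a path therefore shows that all resistances are $\lesssim1$ when $q\gtrsim1$. In particular, $q_\star\lesssim1$.

*Part (a).* Fix $t$ and let $q=tP_t$. We claim that, if the subtree of $i$ has height at most $k$, then
$$J^i_s\gtrsim t\,(s/t)^{p_k}/\varphi^i(q),\qquad1\le s\le t.$$
This holds at the leaves. Suppose that it holds with $k-1$ for each child $j$ of $i$. By (6) and $P_{s-1}\ge P_t$,
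$$\gamma^j_s\gtrsim\min\{1,P_tJ^j_s\}\gtrsim(s/t)^{p_{k-1}}g^j(q).$$
Proposition 3 with $u=U$ gives
$$J^{ij}_s\gtrsim\sum_{s'\le s}(\gamma^j_{s'})^2\gtrsim t\,(s/t)^{p_k}g^j(q)^2.$$
Applying (14) and summing over $j$ proves the claim.

At the root, $1/P_t\ge J^r_t\gtrsim t/\varphi(tP_t)$. Hence $G(tP_t)\lesssim1$, and (13) gives $tP_t\le C_1q_\star$.

*Part (b).* Let $q=\min\{tP_0,q_\star\}$ and $u=2C_1q$. By (a), $sP^j_s\le sP_{s-1}\le u$ for $2\le s\le t$. If $P_0\le C_1q_\star$, this also holds for $s=1$.

Suppose first that $u\le1/16$. We show, from the leaves upward, that $J^j_s\le Cs/\varphi^j(q)+K_j$ for $s\le t$, with $K_j$ independent of $t$ and $P_0$. The leaves satisfy this with $K_j=0$. If it holds for $j$, then (6) gives $\gamma^j_1\le1$ and
$$\gamma^j_s\le\min\{1,uJ^j_s/s\}\le C'g^j(q)+K_j/s,\qquad2\le s\le t.$$
By Proposition 3 and (14),
$$J^{ij}_s\le4\sum_{s'\le s}(\gamma^j_{s'})^2\le C''s/\varphi^{ij}(q)+4+8K_j^2.$$
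Summing over $j$ completes the step. If $P_0\le C_1q_\star$, the bound on $\gamma^j_s$ also covers $s=1$. The term $4$ is then absent, and every $K_j$ is zero.

Suppose now that $u>1/16$. Then $q\gtrsim1$, so $1/\varphi(q)\gtrsim|\mathcal C_r|$. It suffices to prove that $1/P_s\le1/P_{s-1}+|\mathcal C_r|$ for every $s$.

Let $z=x-\hat x_{s-1}$. For $j\in\mathcal C_r$, the projection of $z$ onto $\mathcal F^j_s$ is $\hat x^j_s-\hat x_{s-1}$. Hence
$$d_j:=\langle z,y^{rj}_s\rangle=P_{s-1}-P^j_s\in[0,P_{s-1}].$$
The variable $v=z-\sum_jd_je^{rj}_s/\varepsilon^{rj}$ is orthogonal to $\mathcal F^r_s$. Consequently,
$$P_{s-1}^2=\langle x-\hat x_s,v\rangle^2\le P_s\big(P_{s-1}+|\mathcal C_r|P_{s-1}^2\big),$$
which is the required inequality. □

### Proof of Theorem 5

Equation (9) reads $\sum_\ell G(m_\ell Q_t)=1$, so it has a unique solution. By (13), $tG(Q_t)\le1$, and hence $Q_t\to0$.

Let $t_\ell=m_1+\dots+m_\ell$, with $t_0=0$. At the start of epoch $\ell$, the agents retain only $\mathcal F_{t_{\ell-1}}$. This space is orthogonal to $x-\hat x_{t_{\ell-1}}$ and to all later noises. After $\hat x_{t_{\ell-1}}$ is subtracted from the state, the observations and the estimates, the epoch becomes a perfect-recall problem with prior variance $P_{t_{\ell-1}}$. Lemma 4 thus bounds its gain
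$$\Delta_\ell:=1/P_{t_\ell}-1/P_{t_{\ell-1}}.$$

*Lower bound.* By Lemma 4(a) and $P_{t_\ell}\ge P_t$,
$$\frac1{P_t}\ge\sum_\ell\Delta_\ell\gtrsim\sum_\ell\frac{m_\ell}{\varphi(m_\ell P_t)}.$$
Hence $\sum_\ell G(m_\ell P_t)\lesssim1$, and (13) gives $P_t\lesssim Q_t$.

*Upper bound.* Let $\ell\ge2$. In the equation for $Q_{t_\ell}$, either the last term or the sum of the others is at least $1/2$. By (13), the first case gives $q_\star\le2m_\ell Q_{t_\ell}$, and the second gives $Q_{t_{\ell-1}}\le2Q_{t_\ell}$. Since $P_{t_{\ell-1}}\lesssim Q_{t_{\ell-1}}$, in both cases
$$\min\{m_\ell P_{t_{\ell-1}},q_\star\}\lesssim m_\ell Q_{t_\ell}.$$
This also holds for $\ell=1$, where $m_1Q_{t_1}=q_\star$.

By Lemma 4(a), every epoch after the first starts with a prior variance of at most $C_1q_\star$. Lemma 4(b) and (13) therefore give
$$\frac1{P_t}\le\frac1{P_0}+K+C\sum_\ell\frac{G(m_\ell Q_{t_\ell})}{Q_{t_\ell}}.$$

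The sequence $Q_{t_\ell}$ decreases to $Q_t$. For each integer $d\ge0$, group the indices with $2^dQ_t\le Q_{t_\ell}<2^{d+1}Q_t$. If $\ell^*$ is the last index of a group, the numerators of that group sum to at most
$$\sum_{\ell\le\ell^*}G(2m_\ell Q_{t_{\ell^*}})\le2^{p_h}.$$
The group thus contributes at most $2^{p_h-d}/Q_t$ to the sum. Summing over $d$ proves (10). Under perfect recall, $Q_t=q_\star/t$. □

### Proof of Corollary 6

By (9), $m_\ell Q_t\le q_\star$. Hence, if $G(q)\asymp Aq^p$ on $(0,q_\star]$, then $1/Q_t\asymp A^\beta\|m\|_p$. For $q\lesssim1$, (14) gives
$$q/\varphi^i(q)\asymp q\sum_{j\in\mathcal C_i}g^j(q)^2$$
at every agent that is not a leaf, while $g^j(q)\asymp q$ at the leaves.

*(i) and (ii).* Each relay turns the exponent $p_{k-1}$ into $2p_{k-1}+1=p_k$, and the smallest exponent dominates a fixed sum. Thus $G(q)$ is of order $q^p$ on a fixed tree, and $G(q)\asymp Nq^p$ on parallel chains.

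*(iii).* Let $q_1=b^{-(1-\beta)/2}$. For $q\le q_1$ and $k\le\delta$, we have $b^{(p_k-1)/2}q^{p_k}\le1$. By induction, $q/\varphi^i(q)\asymp b^{(p_k-1)/2}q^{p_k}$ at level $k$. Thus $G(q_1)\asymp1$. By (13), $q_\star\asymp q_1$, and the estimate for $G$ extends to $(0,q_\star]$.

*(iv).* Use (14), together with $(g^j)^2\le q/\varphi^j$ at inner agents and $(g^j)^2\le q^2$ at leaves. This gives $G(q)\le Nq^{\delta+2}$ for $q\le1$, so $q_\star\ge N^{-1/(\delta+2)}$. By (13), $G(tQ_t)\ge\sum_\ell G(m_\ell Q_t)=1$, so $1/Q_t\le t/q_\star$.

To attain the bound, give $b^3$ children to each agent just above the leaves, and $b$ children to each higher agent. At $q=1/b$, every agent above the leaves has $q/\varphi^i(q)\asymp1$. Hence $q_\star\asymp1/b$. □

### Proof of Theorem 7

Constants may now depend on $\delta$ and $P_0$. The symbol $o(1)$ refers to $N\to\infty$ and is uniform in time. Let $\rho=N^\beta$ and $n=\delta+1$.

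*Step 1: a closed recursion.* Number the levels from $0$ at the leaves to $\delta$ at the root. By symmetry, all agents at level $k<\delta$ have the same information $J^k_t$. Define
$$X^k_t:=\rho^{p_k-1}J^k_t\quad(k<\delta),\qquad X^\delta_t:=1/(\rho P_t).$$
In particular, $X^0_t=t$.

Since $q_\star\asymp1/\rho$, Lemma 4(a) gives $sP_{s-1}\le C/\rho$ for $s\ge2$. For $j\ne r$, the space $\mathcal F^j_s$ lies in the sum of two spaces with orthogonal noise parts. The first is spanned by the measurements and relay noises of $j$'s chain up to time $s$, and has information $s$. The second is the sum of the spaces $\mathcal Y^{rk}_{s-1}$ of the other chains, and has information at most $J^r_{s-1}$.

Thus $1/P_{s-1}\le1/P^j_s\le1/P_{s-1}+s$, and so $P^j_s=(1+o(1))P_{s-1}$ for $s\ge2$. Equations (5) and (7), with $u=C/\rho$, now give
$$X^k_t=(1+o(1))\Big[X^k_1+\sum_{s=2}^t\Big(\frac{X^{k-1}_s}{X^\delta_{s-1}}\Big)^2\Big],\qquad1\le k\le\delta.\tag{15}$$

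*Step 2: approximation by (11).* Let $T=\lceil X^\delta_1\rceil$. The first-round informations within a chain are positive and do not depend on $N$. Hence $T\asymp\rho^{p-1}\to\infty$, and $X^k_1=o(T)$ for $k<\delta$.

By monotonicity and Lemma 4(a), $X^\delta_t\ge c(t+T)$. Induction on $k$ in (15) gives $X^k_t\le C(t+T)$ for all $k\le\delta$. A second induction then gives
$$X^k_t\ge c\,(t+T)\Big(\frac t{t+T}\Big)^{p_k},\qquad t\ge2.$$
For $t\ge T$, the vector $\mathbf Y_t:=\mathbf X_t/t$ therefore stays in a compact set $\mathcal K$, independent of $N$, inside
$$\mathcal S:=\{\mathbf y\in(0,\infty)^n:y_0=1\}.$$

Nonnegative solutions $\mathbf z(\tau)$ of (11) with $z_\delta>0$ exist for all later times. Indeed, $z_\delta$ is nondecreasing, $\dot z_0=1$, and each coordinate bounds the growth of the next.

For $\mathbf y\in\mathcal S$, let $\Phi(\mathbf y):=\mathbf z(2)/2$, where $\mathbf z(1)=\mathbf y$. This is a smooth map of $\mathcal S$ into itself. It advances by $\log2$ the autonomous system
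$$\frac{dy_k}{d\log\tau}=\Big(\frac{y_{k-1}}{y_\delta}\Big)^2-y_k,\tag{16}$$
which has the equilibrium $\mathbf 1=(1,\dots,1)$. Let $\mathbf z^\circ$ solve (11) with $\mathbf z^\circ(0)=(0,\dots,0,1)$. We claim that
$$\mathbf Y_T=\mathbf z^\circ(1)+o(1),\qquad\sup_{t\ge T}|\mathbf Y_{2t}-\Phi(\mathbf Y_t)|=o(1).\tag{17}$$

To see this, fix $t\ge T$. At times up to $2t$, the factor $1+o(1)$ in (15) causes an additive error $o(t)$, and the summands are bounded. In particular, $X^\delta_s-X^\delta_{s-1}=o(t)$. So $\tau\mapsto\mathbf X_{\lceil\tau t\rceil}/t$ satisfies the integral form of (11) on $[1,2]$ up to $o(1)$. For $t=T$, it does so on $(0,1]$ as well, with initial value $\mathbf z^\circ(0)$. The vector field is Lipschitz on bounded sets where $z_\delta\ge c$, and Grönwall's inequality gives (17).

Below, let $\zeta=e^{-2\pi\mathrm i/n}$, and let $\widehat a_l=\frac1n\sum_ka_k\zeta^{lk}$ denote the Fourier coefficients of a vector $\mathbf a$.

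*Step 3: the case $n\le6$.* Let $\omega_k=z_{k-1}^2/z_k$. By (11),
$$z_\delta^2\,\dot\omega_k=\omega_k(2\omega_{k-1}-\omega_k).$$
Consider the scale-invariant function
$$W=\log\widehat\omega_0-\frac1n\sum_k\log\omega_k\ge0.$$
The linear map from $\log\mathbf z$ to $\log\boldsymbol\omega$ is invertible and fixes constant vectors. Hence $W$ has compact sublevel sets in $\mathcal S$, and it vanishes there only at $\mathbf 1$. By Parseval's identity,
$$z_\delta^2\,\dot W=\frac1{\widehat\omega_0}\sum_{l=1}^{n-1}\Big(2\cos\frac{2\pi l}n-1\Big)|\widehat\omega_l|^2\le0.$$

For $n\le5$, equality forces all the $\omega_k$ to be equal. For $n=6$, an orbit with $\dot W\equiv0$ contains only the modes $0$ and $\pm1$. On such an orbit,
$$0=z_\delta^2\,\frac{d\widehat\omega_2}{d\tau}=(2\zeta-1)\,\widehat\omega_1^{\,2},$$
so the $\omega_k$ are again equal. By LaSalle's invariance principle, $\mathbf 1$ is globally asymptotically stable for (16) on $\mathcal S$. It therefore attracts $\mathcal K$ uniformly.

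Given $\epsilon>0$, choose $d$ such that $|\Phi^d(\mathbf y)-\mathbf 1|\le\epsilon$ on $\mathcal K$. Applying (17) $d$ times gives $|\mathbf Y_{2^dt}-\mathbf 1|\le\epsilon+o(1)$ for all $t\ge T$. Since $Y^\delta_t=1/(\rho tP_t)$ and $P_t$ is monotone, part (i) follows.

*Step 4: an invariant cone for $n\ge7$.* Linear instability does not suffice, because the errors in (17) might steer the sequence to the equilibrium. We construct a region that the sequence enters and cannot leave.

For a vector $\mathbf d$ arranged on a ring, let $s^-(\mathbf d)$ be its number of sign changes when zeros are deleted. Let $s^+(\mathbf d)$ be the largest number obtainable by assigning signs to the zeros. We use the following case of Theorem 6 of Ben Avraham et al. (2020).

> If $\dot d_k=a_k(\tau)d_{k-1}$ for $k\in\mathbb Z/n\mathbb Z$, with continuous positive $a_k$, then every nonzero solution satisfies $s^+(\mathbf d(\tau'))\le s^-(\mathbf d(\tau))$ for $\tau'>\tau$.

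Along a positive solution of (11), the differences $(\nabla\mathbf z)_k=z_k-z_{k-1}$ satisfy such a system, with $a_k=(z_{k-1}+z_{k-2})/z_\delta^2$. Define
$$\mathcal U=\{\mathbf y\in\mathcal S:s^-(\nabla\mathbf y)\le2\},\qquad\mathcal U^\circ=\{\mathbf y\in\mathcal S:s^+(\nabla\mathbf y)\le2\}.$$
The set $\mathcal U$ is closed in $\mathcal S$. The set $\mathcal U^\circ$ is open in $\mathcal S$ and is contained in $\mathcal U\setminus\{\mathbf 1\}$. By the quoted result, $\Phi$ maps $\mathcal U\setminus\{\mathbf 1\}$ into $\mathcal U^\circ$.

For small $\tau>0$ and $k<\delta$, we have $z^\circ_k(\tau)\asymp\tau^{p_k}$. Hence $z^\circ_\delta>z^\circ_0>\dots>z^\circ_{\delta-1}>0$, and $\nabla\mathbf z^\circ(\tau)$ has two sign changes. It follows that $\mathbf z^\circ(1)\in\mathcal U^\circ$.

*Step 5: repulsion inside the cone.* Let $V(\mathbf y)=|\widehat y_1|$. We claim that
$$V(\mathbf y)\ge c\,|\mathbf y-\mathbf 1|,\qquad\mathbf y\in\mathcal U.\tag{18}$$
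Let $\mathbf d\ne0$ have zero sum and satisfy $s^-(\mathbf d)\le2$. Then $\mathbf d$ is nonnegative on a nonempty proper arc of the ring and nonpositive elsewhere. Some function $k\mapsto a+\cos(2\pi k/n-\phi)$ is strictly positive on that arc and strictly negative elsewhere. Its inner product with $\mathbf d$ is positive, so $\widehat d_1\ne0$.

By compactness and homogeneity, $|\widehat d_1|\ge c|\mathbf d|$ for all such $\mathbf d$. For $\mathbf d=\nabla\mathbf y$, we have $\widehat d_1=(1-\zeta)\widehat y_1$, and $|\mathbf d|\ge c|\mathbf y-\mathbf 1|$ because $y_0=1$. This proves (18).

The linearization of (16) at $\mathbf 1$ is $v_k'=2v_{k-1}-2v_\delta-v_k$. The term $2v_\delta$ does not depend on $k$, so $\widehat v_1'=(2\zeta-1)\widehat v_1$. Hence
$$V(\Phi(\mathbf y))=2^{2\cos(2\pi/n)-1}\,V(\mathbf y)+O(|\mathbf y-\mathbf 1|^2).$$
The factor exceeds $1$ for $n\ge7$. By (18), there is $\sigma_0>0$ such that $V(\Phi(\mathbf y))>V(\mathbf y)$ whenever $\mathbf y\in\mathcal U$ and $0<V(\mathbf y)\le\sigma_0$. On the compact set $\mathcal K\cap\mathcal U\cap\{V\ge\sigma_0\}$, Step 4 and (18) give $V\circ\Phi\ge\sigma_1$ for some $\sigma_1>0$.

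Choose $0<\sigma<\min\{\sigma_0,\sigma_1,V(\mathbf z^\circ(1))\}$. Then $\Phi$ maps the compact set
$$\mathcal T=\mathcal K\cap\mathcal U\cap\{V\ge\sigma\}$$
into the open set $\mathcal U^\circ\cap\{V>\sigma\}$, which also contains $\mathbf z^\circ(1)$. Recall that $\mathbf Y_t\in\mathcal K$ for all $t\ge T$. For all large $N$, (17) and induction on $d$ therefore give
$$\mathbf Y_{2^dT}\in\mathcal T,\quad\text{and hence}\quad V(\mathbf Y_{2^dT})\ge\sigma,\qquad d\ge0.\tag{19}$$

*Step 6: oscillation of the error.* Let $a_N\le A_N$ be the lower and upper limits of $Y^\delta_t$ as $t\to\infty$. Both lie in $[c,C]$. By (15) and induction on $k$, all limit points of $Y^k_t$ lie in
$$\big[(1-o(1))A_N^{1-p_k},\ (1+o(1))a_N^{1-p_k}\big].$$
For $k=\delta$, this gives $a_N\le1+o(1)$ and $A_N\ge1-o(1)$.

Suppose that $A_N/a_N\to1$ along a subsequence. Then $a_N$ and $A_N$ tend to $1$ along it, so all limit points of $\mathbf Y_t$ lie within $o(1)$ of $\mathbf 1$. This contradicts (19). Hence $A_N/a_N\ge1+\kappa$ for some $\kappa>0$ and all large $N$, which is part (ii). □

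### Proof of Proposition 8

The leaf satisfies $tP^j_t\to1$. On a single chain, no measurement is taken outside the subtree of any agent, so $\boldsymbol\theta=0$ in (12) and the broadcast is ignored.

Let $j$ be the child of $i$. Then $x-\hat x^j_t$ is orthogonal to the observations of $i$ up to time $t$. The innovation of $i$ is therefore $\hat x^j_t-\hat x^i_{t-1}+e^{ij}_t$. With $d_t=P^i_{t-1}-P^j_t\ge0$, it has variance $1+d_t$, and its covariance with $x$ is $d_t$. Thus
$$P^i_t=P^i_{t-1}-\frac{d_t^2}{1+d_t}.$$

Suppose that $tP^j_t\to\lambda_{k-1}^2$. The sequence $a_t=tP^i_t$ is bounded by Lemma 1, has lower limit at least $\lambda_{k-1}^2$, and satisfies
$$a_t-a_{t-1}=\frac1t\Big[a_{t-1}-(a_{t-1}-\lambda_{k-1}^2)^2+o(1)\Big]$$
as $t\to\infty$. The function $a\mapsto a-(a-\lambda_{k-1}^2)^2$ is positive on $[\lambda_{k-1}^2,\lambda_k^2)$ and negative beyond $\lambda_k^2$. The steps tend to zero and $\sum_t1/t=\infty$, so $a_t\to\lambda_k^2$. Induction along the chain completes the proof. □
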